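# THE EXACT COMPLEXITY EXPONENT OF THE GILBERT–JOHNSON–KEERTHI ALGORITHM IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gilbert–Johnson–Keerthi (GJK) algorithm projects the origin onto a convex compact set, typically a Minkowski sum, using only support points. For general sets its known guarantee is the bound $O(1/\epsilon)$ inherited from Gilbert's algorithm. We determine its worst-case behavior in every fixed dimension. In $\mathbb R^n$, $n\ge2$, the number of iterations needed for accuracy $\epsilon$ is, up to logarithmic factors,
$$\epsilon^{-\alpha_n},\qquad \alpha_n=1-(2/3)^{n-2}.$$
The upper bound holds for every convex compact set. The lower bound is attained by polytopes, and for $n\ge4$ it does not depend on how ties between support points are broken.

## 1. Introduction

Let $\Omega_1,\dots,\Omega_p$ be nonempty convex compact sets, let $T_1,\dots,T_p$ be affine mappings into $\mathbb R^n$, and put $Q=\sum_{i=1}^pT_i(\Omega_i)$. We consider the minimum norm problem
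$$\min\{\|x\|:\ x\in Q\}.\tag{1.1}$$
We write $x^*$ for its solution and $D>0$ for the diameter of $Q$. The set $S_Q(u)$ of maximizers of $\langle u,\cdot\rangle$ on $Q$ is the sum of the corresponding sets for the summands. Methods based on support points therefore never need to form $Q$.

Gilbert's algorithm [5] minimizes the norm on the segment joining the current point to a support point. It needs $O(1/\epsilon)$ iterations, and this is sharp already in the plane. The GJK algorithm [7], extended to general convex sets by Gilbert and Foo [6], replaces the segment by a simplex. It is a standard tool in collision detection. Qin and An [12] point out that its known bound is no better than Gilbert's. They obtain $O(\epsilon^{-1/2}\ln(1/\epsilon))$ by a smoothing method that uses projections onto the sets $\Omega_i$.

Much of the related theory concerns Wolfe's method [13], a close relative of GJK. An $O(1/\epsilon)$ bound for it is proved in [1]. Methods of this kind converge linearly on a fixed polytope [11, 14], at a rate governed by a width parameter that can be arbitrarily small in a given dimension. The lower bound of order $1/\epsilon$ in [10] and the exponential lower bounds in [2, 3] need a growing dimension. In fixed dimension, cutting plane methods use only $O(\ln(1/\epsilon))$ support points [8], but they query quite different directions. These results leave two questions open.

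Question 1: In a given dimension, does the GJK algorithm improve on Gilbert's bound for all convex compact sets?

Question 2: What is its exact worst-case order, and how does it compare with that of the smoothing method?

We answer both. Theorem 3.4 bounds the number of iterations by $\epsilon^{-\alpha_n}$ times a power of $\ln(1/\epsilon)$, and Theorem 6.1 shows that the exponent cannot be lowered. The first values are
$$\alpha_2=0,\qquad\alpha_3=\tfrac13,\qquad\alpha_4=\tfrac59,\qquad\alpha_5=\tfrac{19}{27}.$$
Thus GJK improves polynomially on Gilbert's bound in every dimension, but its exponent is below that of [12] only when $n\le3$.

The upper bound rests on a restriction on the barycentric weights: a point that entered with little progress can carry a large weight only if younger points balance it. The lower bound makes this restriction tight on $n-2$ nested time scales. It uses the known duality between corrective Frank–Wolfe methods and limited memory cutting plane methods [14]. The idea of an almost periodic run was suggested by cycling in the simplex method; see [9].

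Section 2 recalls the algorithm and collects basic estimates. Section 3 answers Question 1. Sections 4 and 5 describe runs in dual form and construct slow ones. Section 6 completes the answer to Question 2.

## 2. The GJK Algorithm

> **GJK Algorithm**
>
> 0. Take $x_0\in Q$, and set $V_0=\{x_0\}$ and $k=0$.
> 1. Take $w_k\in S_Q(-x_k)$ and set $g_k=\langle x_k,x_k-w_k\rangle$. Stop if $g_k\le\epsilon D^2$.
> 2. Let $x_{k+1}$ be the point of minimum norm in $\mathrm{co}(V_k\cup\{w_k\})$. Let $V_{k+1}$ consist of the points with positive barycentric weight in $x_{k+1}$. Increase $k$ and return to step 1.

Define the affine function
$$m_k(w):=\langle x_k,x_k-w\rangle=\tfrac12\|x_k\|^2-\tfrac12\|w\|^2+\tfrac12\|x_k-w\|^2.\tag{2.1}$$
It vanishes on $V_k$, and its maximum on $Q$ is $m_k(w_k)=g_k$. If $g_k>0$, it follows by induction that $V_k\cup\{w_k\}$ is affinely independent. So step 2 is well defined and $|V_k|\le n$. Moreover $w_k\in V_{k+1}$, because the norm strictly decreases.

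We label points by the step at which they enter, with $w_{-1}:=x_0$. Thus
$$V_k=\{w_j:j\in J_k\},\qquad x_k=\sum_{j\in J_k}\mu_j^kw_j,\qquad k\in J_{k+1}\subset J_k\cup\{k\}.$$
We also put
$$h_k=\tfrac12(\|x_k\|^2-\|x^*\|^2),\quad \gamma_k=h_k-h_{k+1},\quad\delta_k=\|x_k-x_{k+1}\|,\quad\theta_k=\mu_k^{k+1}.$$

In this section and the next we scale so that $D=1$, and we fix $\epsilon\in(0,\frac12]$. A *time* is an index $k$ at which the algorithm has not stopped, so that $g_j>\epsilon$ for all $0\le j\le k$.

**Lemma 2.1.** *We always have $h_k\le g_k$. At every time $k\ge1$,*
$$h_k\le\tfrac12,\qquad g_k\le1,\qquad \delta_k^2\le2\gamma_k,\qquad g_k^2\le2\gamma_k,\qquad\gamma_k\le\theta_kg_k\le2\gamma_k .$$
*In particular $\theta_k\ge\epsilon/2$.*

**Proof.** By (2.1), $h_k\le m_k(x^*)\le g_k\le h_k+\frac12$. Since $\|x_1\|\le\|w_0\|$, the same identity gives $h_1\le h_0-g_0+\frac12\le\frac12$. This proves the first two bounds.

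Optimality of $x_{k+1}$ gives $m_{k+1}(x_k)\le0$, which is the third. The fourth follows by comparing $x_{k+1}$ with $x_k+g_k(w_k-x_k)$. Finally, $\theta_kg_k=m_k(x_{k+1})=\gamma_k+\frac12\delta_k^2$. $\square$

**Lemma 2.2.** *Let $k$ be a time and let $j\in J_k$, $j\ge0$.*

(i) *The distance from $w_j$ to $\mathrm{aff}\{w_i:i\in J_k,\ i<j\}$, if this set is nonempty, is at least $\epsilon$.*

(ii) *If $j\ge1$, then*
$$\mu_j^kg_j\le2\gamma_j+\delta_j\Big(\|x_k-x_{j+1}\|+\sum_{i\in J_k,\ i>j}\mu_i^k\Big).$$

**Proof.** The affine function $\phi=m_j-m_{j+1}$ has Lipschitz constant $\delta_j\le1$, and $\phi(w_j)=g_j$. It vanishes at $w_i$ for $i\in J_k$ with $i<j$, since such a point lies in both $V_j$ and $V_{j+1}$. This proves (i).

We have $\phi(x_{j+1})=\theta_jg_j\in[0,2\gamma_j]$. Hence $\phi\ge-\delta_j$ on $Q$, and $\phi(x_k)\le2\gamma_j+\delta_j\|x_k-x_{j+1}\|$. Inserting these bounds into $\phi(x_k)=\sum_i\mu_i^k\phi(w_i)$ gives (ii). $\square$

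## 3. An Upper Bound for General Convex Sets

Let $n\ge2$ and $L=\ln(2/\epsilon)$. We write $X\lesssim Y$ if $X\le cL^cY$ for some $c$ depending only on $n$. Put
$$\beta_1=1,\qquad\beta_r=(3/2)^{r-2}\quad(r\ge2),\qquad\alpha_r=1-1/\beta_r.$$

An interval of times $[s,e]$ with $s\ge1$ is an *$r$-window* if some set $P$ of $n-r$ indices is contained in $J_k$ for all $k\in[s,e]$. Given $0<\eta\le\min_{k\in[s,e]}g_k$, we measure progress in the window by
$$\Gamma(i,k):=2(h_i-h_k)/\eta^2,\qquad s\le i\le k\le e.$$
Lemma 2.1 gives $2\gamma_i\ge\eta^2$, and hence $\delta_i\le2\gamma_i/\eta$. Therefore, for $s\le i<k\le e$,
$$\Gamma(i,k)\ge k-i,\qquad\|x_i-x_k\|\le\eta\,\Gamma(i,k),\qquad\theta_{k-1}\le\eta\,\Gamma(k-1,k).\tag{3.1}$$

A window is *balanced* if $g_s\le2\min_{k\in[s,e]} g_k$. Every window splits into $O(L)$ balanced ones: start a new piece whenever $g_k$ falls below half of its first value in the current piece.

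In a balanced window we take $\eta=\min g_k$, so that $\Gamma(s,e)\le\epsilon^{-2}$. We have $h_s-h_k\le m_s(x_k)$ by (2.1), and $m_s(w_j)=0$ for $j\in P$. It follows that
$$\Gamma(s,k)\le\frac4\eta\sum_{j\in J_k\setminus P}\mu_j^k .\tag{3.2}$$

**Lemma 3.1.** *Every $1$-window satisfies $e-s\lesssim1$.*

**Proof.** We may assume that the window is balanced. For $k\in(s,e]$ we have $J_k\setminus P=\{k-1\}$. By (3.1) and (3.2), $\Gamma(s,k)\le4\Gamma(k-1,k)$, that is, $\Gamma(s,k)\ge\frac43\Gamma(s,k-1)$. Since $1\le\Gamma(s,k)\le\epsilon^{-2}$, there are $O(L)$ such times. $\square$

A time $k\in(s,e]$ in an $r$-window is *saturated* if $|J_k|=n$ and
$$\mu_j^k\ge2\theta_{k-1}\quad\text{for all }j\in J_k\setminus(P\cup\{k-1\}).$$

**Lemma 3.2.** *There is an integer $M\lesssim1$ such that any $M$ consecutive times in $(s,e]$ include one that is not saturated.*

**Proof.** For a saturated time $k$, let $v_k$ be the $(n-1)$-dimensional volume of $\mathrm{co}\,V_k$, and let $\Phi_k=\theta_{k-1}v_k$. By Lemmas 2.1 and 2.2(i),
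$$\frac{\epsilon^n}{2(n-1)!}\le\Phi_k\le1 .$$

Suppose that $k$ and $k+1$ are saturated. Then exactly one index $j\notin P$ leaves. Let $H$ be the affine hull of the $n-1$ points that stay. The numbers $\mu_j^kv_k$ and $\theta_kv_{k+1}$ are the same multiple of the distances $d(x_k;H)$ and $d(x_{k+1};H)$, respectively. Since $m_k$ and $m_{k+1}$ vanish on $H$,
$$d(x_i;H)^2=d(0;H)^2-\|x_i\|^2\qquad(i=k,k+1).$$
The second distance is thus the larger, and $\Phi_{k+1}\ge\mu_j^kv_k$.

Consequently $\Phi_{k+1}\ge\Phi_k$ if $j=k-1$, and $\Phi_{k+1}\ge2\Phi_k$ otherwise. A stretch of saturated times therefore contains $O(L)$ steps of the second kind. Consecutive steps of the first kind lie in a $1$-window, so Lemma 3.1 completes the proof. $\square$

**Proposition 3.3.** *For $1\le r\le n$, every $r$-window with $e>s$ satisfies $e-s\lesssim\Gamma(s,e)^{\alpha_r}$.*

**Proof.** We use induction on $r$. The case $r=1$ is Lemma 3.1, so let $r\ge2$. The right-hand side is at least $1$, and it does not increase when we shorten the window or enlarge $\eta$. We may therefore assume that the window is balanced and that $\eta=\min g_k$.

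*Step 1: choice of a time.* The quantity $\Gamma(s,k)$ doubles $O(L)$ times. Hence there is an interval $I\subset(s,e]$ of $T$ times such that $e-s\lesssim T$ and
$$G/2\le\Gamma(s,k)\le G:=\Gamma(s,\max I)\qquad(k\in I).$$
If $T<M$ we are done. Otherwise $I$ contains at least $T/(2M)$ unsaturated times.

Put $\rho=2MG/T\ge1$. Call $k\in(s,\max I]$ *bad* if $\Gamma(i,k)>\rho(k-i)$ for some $i\in[s,k)$. We count bad times by the covering argument of the one-sided maximal inequality [4]. Take the last bad time $k$ with such an interval $(i,k]$, then the last bad time not exceeding $i$, and so on. These intervals are disjoint and cover all bad times. Their total length is less than $G/\rho=T/(2M)$.

We can thus fix an unsaturated time $k\in I$ such that
$$\Gamma(i,k)\le\rho(k-i)\qquad(s\le i\le k).\tag{3.3}$$
It suffices to prove
$$\Gamma(s,k)\lesssim\rho^{\beta_r}.\tag{3.4}$$
Indeed, (3.4) gives $G\lesssim(G/T)^{\beta_r}$, which means $T\lesssim G^{\alpha_r}$.

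*Step 2: ages of the active points.* Suppose that $[i,k]\subset[s,k]$ is an $l$-window with $1\le l<r$. The induction hypothesis and (3.3) give $k-i\lesssim(\rho(k-i))^{\alpha_l}$ when $i<k$. Hence
$$\rho(k-i)\lesssim\rho^{\beta_l}.\tag{3.5}$$
List $J_k\setminus P$ as $j_r<j_{r-1}<\dots<j_q=k-1$, where $q\ge1$. If $j_r<s$, then $[s,k]$ is an $(r-1)$-window, and (3.4) follows from (3.3) and (3.5).

Assume now that $j_r\ge s$. For $l\ge\max\{q,2\}$, the indices in $P\cup\{j_r,\dots,j_l\}$ persist on $[j_l+1,k]$. This interval is therefore an $(l-1)$-window, and
$$\Gamma(j_l,k)\le\rho+\rho(k-j_l-1)\lesssim\rho^{\beta_{l-1}}.$$

*Step 3: weights of the active points.* Put $\Sigma_l=(\mu^k_{j_q}+\dots+\mu^k_{j_l})/\eta$. By (3.1) and (3.3), $\Sigma_q\le\rho$. For $l>q$, Lemma 2.2(ii) and (3.1) give
$$\mu_{j_l}^k/\eta\le\Gamma(j_l,k)+\Gamma(j_l,k)^{1/2}\big(\Gamma(j_l,k)+\Sigma_{l-1}\big).$$
Together with Step 2, this yields
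$$\Sigma_l\lesssim\rho^{\beta_{l-1}/2}\big(\rho^{\beta_{l-1}}+\Sigma_{l-1}\big).\tag{3.6}$$
Since $\beta_l=\frac32\beta_{l-1}$ for $l\ge3$, once $\Sigma_l\lesssim\rho^{\beta_l}$ holds for one $l\ge2$, it holds for all larger $l$. We now find such an $l$.

If $q\ge2$, take $l=q$. If $q=1$, then (3.6) gives $\Sigma_l\lesssim\rho^{\beta_l+1/2}$ for every $l\ge2$. In this case $|J_k|=n$. Since $k$ is unsaturated, some $l\ge2$ has $\mu^k_{j_l}<2\theta_{k-1}$, and so $\Sigma_l\le\Sigma_{l-1}+2\rho$. If $l=2$, this is at most $3\rho$. If $l\ge3$, it is $\lesssim\rho^{\beta_{l-1}+1/2}\le\rho^{\beta_l}$.

In every case $\Sigma_r\lesssim\rho^{\beta_r}$, and (3.2) gives (3.4). $\square$

We can now answer Question 1.

**Theorem 3.4.** *For every $n\ge2$ there is a constant $c_n$ with the following property. For every convex compact $Q\subset\mathbb R^n$, every starting point, every choice of support points and every $\epsilon\in(0,\frac12]$, the GJK algorithm stops within*
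$$c_n\,\epsilon^{-\alpha_n}\ln^{c_n}(2/\epsilon)$$
*iterations. Its output satisfies $h_k\le\epsilon D^2$. If $0\notin Q$, then also $\|x_k\|-\|x^*\|\le\epsilon D^2/\|x^*\|$.*

**Proof.** Let $D=1$. For $\eta=\epsilon,2\epsilon,4\epsilon,\dots$, the times $k\ge1$ with $\eta<h_k\le2\eta$ form an $n$-window, if there are any. On it $g_k\ge\eta$ and $\Gamma\le4/\eta$. The times $k\ge1$ with $h_k\le\epsilon$ form one more window, with $\eta=\epsilon$ and $\Gamma\le2/\epsilon$.

There are $O(L)$ windows in all, and each has $\lesssim\epsilon^{-\alpha_n}$ times by Proposition 3.3. The last assertions follow from $\|x^*\|(\|x_k\|-\|x^*\|)\le h_k\le g_k$. $\square$

## 4. Duality for Runs of the Algorithm

Slow runs are easier to describe in terms of affine functions on $\mathbb R^d$, where $d=n-1$. We identify a number with the corresponding constant function.

**Definition 4.1.** A *state* $(W,y,t)$ consists of a point $y\in\mathbb R^d$, a *level* $t$, and a finite set $W$ of *active* affine functions, all equal to $t$ at $y$, such that

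(a) $0\in\mathrm{co}\{\nabla\ell:\ell\in W\}$;

(b) $-y=\sum_{\ell\in W}\lambda_\ell\nabla\ell$ for some weights $\lambda_\ell>0$.

The state has *load at most $F$* if the weights can be chosen with sum at most $F$.

Let $\mathcal A$ be a compact family of affine functions. A *run from $\tau$* is a sequence of states $(W^k,y^k,t^k)$ that starts at $(\{\tau\},0,\tau)$ and has, at each step, an *entering* function $\ell_k\in\mathcal A$ such that

(c) $\ell_k(y^k)=\max_{\ell\in\mathcal A}\ell(y^k)>t^k$;

(d) $W^{k+1}\subset W^k\cup\{\ell_k\}$, and every discarded function is at most $t^{k+1}$ at $y^{k+1}$.

By (a), some convex combination of $W^k$ is the constant $t^k$. Hence (d) shows that the levels never decrease.

**Lemma 4.2.** *Consider a run whose levels lie in $[0,2]$ and whose loads are at most $F$, where $F>2$. Put*$$w(\ell)=\big(-\nabla\ell,\ 1-\ell(0)/F\big),\qquad Q=\mathrm{co}\,w(\mathcal A\cup\{\tau\}),\qquad z^k=(y^k/F,\,1).$$
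*Started at $w(\tau)$, the GJK algorithm may choose $w_k=w(\ell_k)$ for as long as it has not stopped. Then*
$$V_k=w(W^k),\qquad x_k=(1-t^k/F)\,z^k/\|z^k\|^2 .$$

**Proof.** For every affine function $\ell$,
$$\langle z^k,w(\ell)\rangle=1-\ell(y^k)/F.\tag{4.1}$$
Let $\pi_\ell$ be the convex coefficients in (a). Since $\sum\lambda_\ell/F\le1$, there is $\kappa\ge0$ for which the positive numbers $\nu_\ell=\lambda_\ell/F+\kappa\pi_\ell$ have sum $\|z^k\|^2/(1-t^k/F)$.

The vectors $\sum\nu_\ell w(\ell)$ and $z^k$ have the same first $d$ coordinates and, by (4.1), the same inner product with $z^k$. They are therefore equal. So the stated point $x_k$ is a convex combination of $w(W^k)$ with positive coefficients.

By (4.1), condition (c) and $\tau\le t^k$ give $w(\ell_k)\in S_Q(-x_k)$. Condition (d) says that $x_{k+1}$ has minimum norm in $\mathrm{co}\,w(W^k\cup\{\ell_k\})$. Barycentric weights are unique, so the claim follows by induction. $\square$

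## 5. Construction of Slow Runs

The construction works like a jack. A *lever* $2-\sigma u/R$ has a small slope and is held near $u=R$ by a steep function. A unit change of $u$ then raises the level by only about $1/R$. A second lever takes over while the first is reset. In higher dimensions, the unit change of $u$ is itself carried out slowly by a smaller jack.

Implied constants in this section depend only on $d$.

**Proposition 5.1.** *For $d\ge2$ and all large $R$, there is a family $\mathcal A_d(R)$, consisting of finitely many points and segments in the space of affine functions on $\mathbb R^d$, with the following properties.*

(i) *It contains the constant $2$. Its members satisfy $\|\nabla\ell\|=O(1)$ and $-O(R)\le\ell(0)\le2$.*

(ii) *Its members are at most $9$ wherever $-2R\le y_1\le0$, $-2\sqrt R\le y_2\le0$, and all other coordinates vanish.*

(iii) *For every $\tau\in[0,\frac12]$ there is a run from $\tau$ with $\Omega(R^{3\alpha_{d+1}})$ steps that ends at $(\{2\},0,2)$. Its loads are $O(R^3)$, and all its levels but the last are at most $\frac32$. Its points satisfy*
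$$\|y\|=O(R),\qquad0\le y_1\le2R,\qquad-R/4\le y_2\le2R.$$

**Proof.** We use the following conventions. A coordinate is *idle* if it occurs in no active function, and idle coordinates are zero. The other coordinates and the level are determined by equating all active functions to $t$. The sign $\approx$ means equality up to $o(1)$ as $R\to\infty$.

Except at the last step, a lever enters without changing the level. Its parameter $\sigma$ is chosen so that it equals $t$ at the next listed point. We shall always have $0\le t\le1+o(1)$, so $\sigma\approx2-t$ lies in $[\frac12,3]$. We write $A,A'$ for the current levers and $\sigma,\sigma'$ for their parameters.

**The case $d=2$.** Call the coordinates $u,v$. The family consists of
$$A_\sigma=2-\sigma u/R\quad(0\le\sigma\le3),\qquad B=2(u-R)-6-v/R,\qquad C=u-R,$$
and the functions $A'_\sigma,B',C'$ obtained by exchanging $u$ and $v$. Properties (i) and (ii) are immediate. The run begins as follows.

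| active | point | entering | all others |
|---|---|---|---|
| $\tau$ | $u=v=0$ | $A=2$ | $\le2$ |
| $\tau,A$ | $u=R+3,\ v=0$ | $C=3$ | $\le2$ |
| $A,C$ | $u=R+t,\ v=0$ | $A'=2$ | $\le2$ |
| $A,C,A'$ | $u=R+t,\ v=R+8$ | $B'\approx9$ | $\le8$ |
| $C,A',B'$ | $u=R+t,\ v\approx R+\frac{t+7}2$ | $C'>3$ | $\le2$ |
| $A',C'$ | $u=0,\ v=R+t$ | $A=2$ | $\le2$ |

The last two columns verify (c). We check (d) for the three steps that discard functions.

- On reaching the third row, $u$ decreases while $A$ is active. So $t>\tau$.
- On reaching the fifth row, $v$ decreases while $A'$ is active. So $t$ and $u=R+t$ increase, and the discarded $A$ falls below $t$.
- In the sixth row, $C=-R$ and $B'=2t-6$ are negative.

Condition (b) reads
$$u=(\sigma\lambda_A+\lambda_{B'})/R-\lambda_C,\qquad v=\sigma'\lambda_{A'}/R-2\lambda_{B'}-\lambda_{C'},$$
where inactive functions have weight zero. Each row contains exactly one of $\tau,C,C'$. Give it weight $\lambda>0$. The equations then determine the other weights as positive, nondecreasing affine functions of $\lambda$. For $\lambda=1$ they are $O(R^3)$. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives (a).

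The sixth row is the third with $u$ and $v$ exchanged, and the level has risen by $\Theta(1/R)$. We repeat these three steps until such a state has $t\ge1$, which takes $\Theta(R)$ repetitions. Then we let the constant $2=A_0$ enter and pass to $(\{2\},0,2)$. This satisfies (d) by (i), and (iii) follows.

**The case $d\ge3$.** Put $R_1=R^{2/3}$ and $R_2=R^{1/3}$. Write points as $(u,y)$ with $y\in\mathbb R^{d-1}$, and abbreviate
$$s=u-R,\qquad a=-y_1-R_1,\qquad b=-y_2-R_2.$$
The family consists of the following functions, where $0\le\sigma\le3$ and $\ell\in\mathcal A_{d-1}(R_1)$:
$$\begin{aligned}
A_\sigma&=2-\sigma u/R,&A'_\sigma&=2+\sigma y_1/R_1,\\
B&=1000(s-1)+y_1/R_1,\qquad&B'&=a+2b-500-u/R,\\
C&=300s,&C'&=2a+b,\\
\tilde\ell&=20(\ell(y)+s),&E&=a-200\,b/R_2.
\end{aligned}$$
Let $Z=20(2+s)$ be the function $\tilde\ell$ for $\ell=2$.

Property (i) is clear. The region in (ii) is now given by $-2R\le u\le0$, $-2\sqrt R\le y_1\le0$ and $y_2=y_3=\dots=0$. There the levers $A_\sigma,A'_\sigma$ are at most $8$. All other functions are negative, since $s\le-R$, $a\le-R_1/2$ and $\ell(y)\le9$.

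*The outer cycle.* In the following table $y_3=y_4=\dots=0$.

| state | active | point | entering | all others |
|---|---|---|---|---|
| 0 | $A,Z$ | $s=\frac t{20}-2,\ y=0$ | $A'=2$ | $\le2$ |
| 1 | $A,Z,A'$ | same $s$, $a=t+\frac{120000}{R_2}$, $y_2=0$ | $E\ge200$ | $\le142$ |
| 2 | $A,Z,A',E$ | same $s$ and $a$, $b=600$ | $B'\approx t+699$ | $\le603$ |
| 3 | $Z,A',E,B'$ | $s=\frac t{20}-2,\ a\approx t,\ b\approx250.5$ | $C'\ge250$ | $\le142$ |
| 4 | $A',E,C'$ | $u=0$, $a$ and $b$ as in (5.1) | $A=2$ | $\le2$ |
| 5 | $A',E,C',A$ | $s=2$, same $y$ | $B\approx999$ | $\le600$ |
| 6 | $E,C',A,B$ | $s\approx1+\frac{t+1}{1000}$, $a$ and $b$ as in (5.1) | $C\ge300$ | $\le201$ |
| 7 | $A,C$ | $s=\frac t{300},\ y=0$ | see below | |

Here the equations $E=C'=t$ have been solved as
$$a=t\,\frac{R_2+200}{R_2+400},\qquad b=-t\,\frac{R_2}{R_2+400}.\tag{5.1}$$
Since $R_2=\sqrt{R_1}$, property (ii) of the smaller family gives $\tilde\ell\le20(9+s)$ in states 1–6. In state 0, its property (i) gives $\tilde\ell\le Z=t$. The other entries follow by substitution. This verifies (c) in states 0–6.

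In states 2–4, the equations $A'=E=t$ make $t$ a decreasing affine function of $b$, with slope of order $1/(R_1R_2)=1/R$. In states 5–7, the equation $A=t$ makes $t$ a decreasing affine function of $s$, with slope of the same order. So each of the steps $2\to3\to4$ and $5\to6\to7$ raises the level by $\Theta(1/R)$. These are the steps that discard functions, and (d) holds for each.

- In state 3, $s=t/20-2$ has increased, so $A<t$.
- In state 4, $Z$ and $B'$ are negative.
- In state 6, $a$ has increased by (5.1), so $A'<t$.
- In state 7, $E$, $C'$ and $B$ are negative.

Condition (b) reads
$$\begin{aligned}
u&=(\sigma\lambda_A+\lambda_{B'})/R-1000\lambda_B-300\lambda_C-20\lambda_Z,\\
-y_1&=(\sigma'\lambda_{A'}+\lambda_B)/R_1-\lambda_E-\lambda_{B'}-2\lambda_{C'},\\
-y_2&=200\lambda_E/R_2-2\lambda_{B'}-\lambda_{C'}.
\end{aligned}$$
Each state contains exactly one of $Z,C,C'$. Give it weight $\lambda>0$. Solving the equations successively gives the other weights as positive, nondecreasing affine functions of $\lambda$. For $\lambda=1$ their orders are listed below, in the order in which they are found, with inactive functions to be omitted.

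- In state 3: $\lambda_{B'}=O(R^2)$, $\lambda_E=O(R^2R_2)$, $\lambda_{A'}=O(R^2R_2R_1)$.
- In state 6: $\lambda_E=O(R_2^2)$, $\lambda_B=O(R_1^2)$, $\lambda_A=O(R_1^2R)$.
- In the other states: $\lambda_E=O(R_2^2)$, $\lambda_{A'}=O(R_1^2)$, $\lambda_A=O(R^2)$.

All loads are thus $O(R^3)$. Letting $\lambda\to\infty$ again gives (a).

*The inner run, from state 7 to state 0.* In state 7, put $\tau'=t/20-t/300\in[0,\frac12]$, and take the run from $\tau'$ for $\mathcal A_{d-1}(R_1)$. We lift each of its states $(W',y,t')$ by solving
$$A=t=20(t'+s)$$
for $s$ and $t$. The active functions are $A$ and the $\tilde\ell$ with $\ell\in W'$, except that the constant $\tau'$ is represented by $C$.

As $t'$ increases from $\tau'$ to $2$, the coordinate $s$ strictly decreases. The level $t$ strictly increases, by $O(1/R)$ in total. Hence $C=t$ while $t'=\tau'$, and $C<t$ afterwards. Also $\tilde\ell-t=20(\ell(y)-t')$. So (d) is inherited from the inner run.

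For (b), divide the inner weights $\lambda'_\ell$ by $20$, or by $300$ in the case of $C$, and put
$$\lambda_A=\frac R\sigma\Big(u+\sum\lambda'_\ell\Big)=O(RR_1^3)=O(R^3).$$
The same formulas, applied to the coefficients in (a) and with $u$ omitted, give (a).

For (c), the entering inner function has value at least $2$, and $t'\le\frac32$. Its lift is therefore at least $10$, and it is the largest among the $\tilde\ell$. By (iii) for the inner run,
$$0\le y_1\le2R_1,\qquad a\le-R_1,\qquad-3R_1\le b\le R_1/4.$$
Hence $A_\sigma,A'_\sigma\le8$ and $C\le t$, while $B,B',C',E$ are negative. So (c) holds. The first lifted state is state 7, and the last is a state of type 0.

*Beginning and end.* From $(\{\tau\},0,\tau)$, let $A$ enter so that $s=1$ and $y=0$. Then $C=300$, and all other functions are at most $60$. When $C$ enters we reach state 7 with $t>\tau$. Conditions (a) and (b) for the first two states are checked as for $d=2$.

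We then repeat the cycle until state 0 has $t\ge1$, and finish with the constant $2$ as before. Each cycle raises the level by $\Theta(1/R)$. The number of steps is therefore
$$\Omega\big(R\cdot R_1^{3\alpha_d}\big)=\Omega\big(R^{1+2\alpha_d}\big)=\Omega\big(R^{3\alpha_{d+1}}\big).$$
Throughout the run $0\le u\le2R$ and $\|y\|=O(R_1)$. This proves (iii). $\square$

## 6. Sharpness of the Exponent

**Theorem 6.1.** *For every $n\ge3$ there is $c>0$ such that the following holds for all small $\epsilon>0$. There are a polytope $Q\subset\mathbb R^n$, with $D$ and $\|x^*\|$ in $[c,1/c]$, and a run of the GJK algorithm on $Q$ for which*
$$h_k>\epsilon D^2\qquad\text{for all }k\le c\,\epsilon^{-\alpha_n}.$$

**Proof.** Apply Lemma 4.2 to Proposition 5.1, with $d=n-1$, $\tau=0$, and $F$ a large multiple of $R^3$. Then $D=\Theta(1)$. Every point of $Q$ has last coordinate at least $1-2/F$, so $x^*=w(2)=(0,1-2/F)$. Before the last state,
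$$\|x_k\|\ge\frac{1-3/(2F)}{\sqrt{1+O(R^2/F^2)}}=1-\frac{3+o(1)}{2F}.$$
Thus $h_k\ge1/(3F)$ for $\Omega(R^{3\alpha_n})$ iterations. It remains to take $R$ to be a small multiple of $\epsilon^{-1/3}$. $\square$

This run makes particular choices among tied support points. In dimension at least four, the ties can be removed.

**Proposition 6.2.** *If $n\ge4$, the polytope in Theorem 6.1 can be chosen so that $S_Q(-x_k)$ is a singleton for all $k\le c\,\epsilon^{-\alpha_n}$.*

**Proof.** By levers we now also mean the lifted levers of inner runs at every depth. The final constant of each run counts as a lever with $\sigma=0$. Keep only the functions used by the run, with one copy of a lever for each step at which it enters. We disregard the very last state.

By the two tables, all comparisons between different functions in (c) and (d) are strict, with one exception. Two levers of the same depth may tie when their difference involves only idle coordinates. This happens when a lever is selected, and when the final constant of an inner run displaces the previous lever. An idle coordinate of $x_k$ stays exactly zero under any perturbation that keeps it idle.

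We use the following operation. Let $K$ be a set of steps, and let $\xi$ be a coordinate with distinct values $\xi^k$, $k\in K$. For each $k\in K$, add to $\ell_k$ the affine function
$$\eta\big(2\xi^k\xi-(\xi^k)^2\big)=\eta\big(\xi^2-(\xi-\xi^k)^2\big).$$
The projection of the origin onto the affine hull of affinely independent points depends continuously on them, and so do its barycentric weights. For small $\eta>0$, all positive weights and strict inequalities therefore persist. A tie between perturbed levers is decided in favor of the one whose $\xi^k$ is nearest to the current value of $\xi$. We apply the operation three times, with successively smaller $\eta$, in the coordinates $(u,y)$ of the outermost cycle.

First, let $K$ consist of the lever steps within inner runs, and let $\xi=u$. We can arrange that the values $u^k$ are distinct. Indeed, the parameter of each nonconstant lever can be varied in a small interval without affecting the verification in Section 5. At a step in $K$, the value $u^k$ is determined by the parameters of the active levers, and it is strictly monotone in that of the most recent one. A given lever is the most recent active one at no more than two such steps, and these have different values of $u$. Choosing the parameters in turn, we need only avoid finitely many values each time.

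The functions $\ell_k$, $k\in K$, already involve $u$, so idle coordinates stay idle. Each $\ell_k$ is now the unique maximizer at its step. Since $u$ never increases during an inner run, the final constant of such a run also strictly displaces the previous lever.

Second, let $K$ consist of the steps at which the outermost $A$ enters, and let $\xi=y_2$. At these steps $u$ is still idle. The values of $y_2$ are zero at the first step, and distinct and nonzero in the states of type 4, by (5.1). In the latter states the term added to the entering lever is positive, so this lever also exceeds the constant $2$.

Third, let $K$ consist of the steps from the outermost states of type 0, and let $\xi=u$. Here $y_1$ is still idle, and the values of $u$, originally $R-2+t/20$, are distinct. This perturbation also lowers the levers $A'$ and the constant $2$ at the origin, which settles the first step.

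No tie remains, and the estimates in Theorem 6.1 persist. $\square$

## 7. Conclusions

The worst-case error of the GJK algorithm after $k$ iterations in $\mathbb R^n$, $n\ge3$, is of order $k^{-1/\alpha_n}$ up to logarithmic factors. This is $k^{-3}$ in dimension three, $k^{-9/5}$ in dimension four and $k^{-27/19}$ in dimension five. Keeping a simplex instead of a segment thus gives a polynomial gain on every Minkowski sum, with no smoothness or curvature assumption on the summands. The gain $1-\alpha_n$ in the exponent shrinks by the factor $2/3$ with each added dimension.

We have not determined the best power of the logarithm in Theorem 3.4. Our hard polytopes also depend on $\epsilon$, and we do not know whether a single convex set attains the exponent for all $\epsilon$.

## References

[1] D. Chakrabarty, P. Jain, P. Kothari, Provable submodular minimization using Wolfe's algorithm, *NIPS*, 2014.

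[2] J. A. De Loera, J. Haddock, L. Rademacher, The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, *SIAM J. Comput.* 49 (2020), 138–169.

[3] Y. Disser, N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680.

[4] G. H. Hardy, J. E. Littlewood, A maximal theorem with function-theoretic applications, *Acta Math.* 54 (1930), 81–116.

[5] E. G. Gilbert, An iterative procedure for computing the minimum of a quadratic form on a convex set, *SIAM J. Control* 4 (1966), 61–80.

[6] E. G. Gilbert, C.-P. Foo, Computing the distance between general convex objects in three-dimensional space, *IEEE Trans. Robot. Autom.* 6 (1990), 53–61.

[7] E. G. Gilbert, D. W. Johnson, S. S. Keerthi, A fast procedure for computing the distance between complex objects in three-dimensional space, *IEEE J. Robot. Autom.* 4 (1988), 193–203.

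[8] J. Halbey, K. Welzel, S. Pokutta, Logarithmic oracle complexity for convex minimization with linear oracles, arXiv:2612.41315.

[9] J. A. J. Hall, K. I. M. McKinnon, The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling, *Math. Program.* 100 (2004), 133–150.

[10] M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, *ICML*, 2013.

[11] S. Lacoste-Julien, M. Jaggi, On the global linear convergence of Frank–Wolfe optimization variants, *NIPS*, 2015.

[12] X. Qin, N. T. An, Smoothing algorithms for computing the projection onto a Minkowski sum of convex sets, arXiv:1801.08285.

[13] P. Wolfe, Finding the nearest point in a polytope, *Math. Program.* 11 (1976), 128–149.

[14] S. Zhou, S. Gupta, M. Udell, Limited memory Kelley's method converges for composite convex and submodular objectives, arXiv:1807.07531.
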